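# Worst-Case Error Floors for Latent Simulation of Markov Processes under a Time-Lagged Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent simulation replaces a Markov process by a chain of representations that advances $\tau$ steps at a time. Federici et al. bound its Kullback–Leibler error per step by the autoinformation gap, and they reduce this gap under an information bottleneck. We determine how small the gap and the error can be made in the worst case. We consider finite stationary chains with $I(x_0;x_1)\le a$, lags $\tau\ge2$, encoders with $I(x;z)\le R$, and the full state as the simulation target. The worst-case optimal gap is exactly $2a/(\tau+1)$ for every finite $R\ge 2a$. For reversible chains it is $a\max\{1-(R/a)^2,\,2/(\tau+1)\}$ for every finite $R$. As $R\to\infty$, the worst-case optimal error per step tends to $2a/(\tau+1)$ for deterministic encoders and to $a/\tau$ for stochastic encoders. The best worst-case guarantee available from the gap can therefore be improved by the factor $2\tau/(\tau+1)$, and by no more.

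## 1 Introduction

A large dynamical system often has far more entropy than memory. This makes it attractive to encode each state, keep what matters at a lag $\tau$, and simulate only the code. Federici et al. (2024) analyze this procedure under the name *Latent Simulation*. They show that its error per step is at most the *autoinformation gap* $I(x_0;x_\tau)-I(z_0;z_\tau)$. Their *Time-lagged Information Bottleneck* (T-IB) minimizes the gap while penalizing the remaining information in the code, following Tishby et al. (2000).

This analysis certifies a given encoder, but it does not say whether a good compressed encoder exists. Suppose that the past and the future of a process share at most $a$ nats. One might hope that a code with a large multiple of $a$ nats makes the error negligible, however large the system is.

We show that this hope fails, and we find the exact amount by which it fails. A code of $2a$ nats always brings the gap down to $2a/(\tau+1)$, and no larger finite budget guarantees less. The simulation error also has a floor. That floor is lower, and reaching it requires a stochastic encoder.

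Our contributions, all for finite stationary chains, are as follows.

(i) We find the worst-case optimal gap for all budgets $R\ge2a$, and for every budget in the reversible case.

(ii) We prove a coupling bound on the simulation error that contains the gap bound as a special case. It gives error arbitrarily close to $a/\tau$ with a budget independent of the number of states.

(iii) For every finite budget, we construct a chain on which every encoder within the budget has full-state error at least $a/\tau-\varepsilon$ per step, at every horizon.

## 2 Method

Section 2.1 defines the worst-case problem and states its solution. Section 2.2 treats the autoinformation gap. Section 2.3 treats the simulation error and the consequences for T-IB.

### 2.1 Latent Simulation with an Information Budget

Let $(x_t)$ be a stationary Markov chain on a finite set, with transition matrix $P$, stationary law $\pi$ and time reversal $P^*$. Its *autoinformation curve* is $A(t):=I(x_0;x_t)$. The value $A(1)$ equals the mutual information between the whole past and the whole future, also called the predictive information (Bialek et al., 2001).

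An *encoder* is a channel $e(z|x)$ into a finite set, applied independently at each time. Its *rate* is $I(x_0;z_0)$. We write
$$A_z(t):=I(z_0;z_t),\qquad \mathrm{AIG}:=A(\tau)-A_z(\tau).$$

Latent Simulation encodes $x_0$, takes $K$ steps with the exact latent transition $p(z_\tau|z_0)$, and decodes each step with the posterior $p(x|z)$. Call the resulting law $p^{LS}$. The error per step is
$$\mathrm{Err}_K:=\frac1K\,\mathrm{KL}\Big(p\big([x_{k\tau}]_{k=1}^K\,\big|\,x_0\big)\,\Big\|\,p^{LS}\big([x_{k\tau}]_{k=1}^K\,\big|\,x_0\big)\Big).$$
Federici et al. allow any noisy function of the state as the target. By data processing, $\mathrm{Err}_K$ is the largest error over all such targets. For stationary chains, their equation 4 reads
$$\mathrm{Err}_K\le \mathrm{AIG}.\tag{1}$$

For either loss $L\in\{\mathrm{AIG},\mathrm{Err}_K\}$, the best possible guarantee is
$$L^\star(a,R):=\sup_{\text{chains with }A(1)\le a}\ \ \inf_{\text{encoders of rate}\,\le R}\ L .$$
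The encoder may depend on the chain, the lag and the horizon. Neither alphabet size is restricted.

**Theorem 1.** *Worst-Case Floors* (proof in Appendix B.9). Fix $a>0$, $\tau\ge2$ and $K\ge1$, and let $R\ge0$ be finite.

1. If $R\ge2a$, then $\mathrm{AIG}^\star(a,R)=\dfrac{2a}{\tau+1}$.

2. If the supremum is restricted to reversible chains, then for every $R$,
$$\mathrm{AIG}^\star(a,R)=a\,\max\Big\{1-\frac{R^2}{a^2},\ \frac{2}{\tau+1}\Big\}.$$

3. If $R\ge a$, then
$$\frac a\tau\ \le\ \mathrm{Err}_K^\star(a,R)\ \le\ \frac a\tau+\frac{a}{\lfloor R/a\rfloor}.$$

4. If the infimum is restricted to deterministic encoders, then $\mathrm{Err}_K^\star(a,R)\ge 2a/(\tau+1)$ for every $R$, with equality in the limit $R\to\infty$.

All lower bounds hold already for irreducible aperiodic chains.

The hard chain has to depend on $R$, because on a fixed finite chain the identity encoder has finite rate and zero error.

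### 2.2 Temporal Information that Survives Compression

Our encoders use the dynamics itself as the noise that removes fast information.

**Lemma 2.** *One-Step Sampling* (proof in Appendix B.3). Given $x$, draw $u\sim P(x,\cdot)$ and $v\sim P^*(x,\cdot)$ independently. The encoder $z=(u,v)$ has rate at most $2A(1)$ and satisfies $A_z(t)\ge A(t+2)$ for all $t\ge1$. For a reversible chain, $z=u$ has rate $A(1)$ and $A_z(t)=A(t+2)$.

This encoder shifts the autoinformation curve by at most two frames. Every autoinformation curve is nonincreasing and convex, so the loss at lag $\tau$ is at most $2A(1)/(\tau+1)$. The next result shows that no finite budget avoids the shift, whatever the shape of the curve.

**Theorem 3.** *The Two-Frame Shift Is Optimal* (proof in Appendix B.4). Let $\alpha(1),\dots,\alpha(T+2)$ be nonnegative, nonincreasing and convex. For every $R<\infty$ and $\varepsilon>0$ there is an irreducible aperiodic reversible chain such that

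- $|A(t)-\alpha(t)|\le\varepsilon$ for $1\le t\le T+2$;
- every encoder of rate at most $R$ has $A_z(t)\le\alpha(t+2)+\varepsilon$ for $1\le t\le T$.

Budgets below $A(1)$ meet a second obstruction. Reporting a code with probability $\theta$ multiplies its rate by $\theta$ and its autoinformation by $\theta^2$. On some chains nothing does substantially better.

**Lemma 4.** *Quadratic Retention* (proof in Appendix B.5). Fix $\tau$. For all large $N$ there is a reversible chain with $A(1)=\log N$ and $A(\tau)\ge\log N-O(\log\log N)$ on which every encoder, of any rate $r$, satisfies
$$A_z(\tau)\le \frac{r^2}{\log N}+O(\log\log N).$$
The implied constants depend only on $\tau$.

### 2.3 From the Autoinformation Gap to the Simulation Error

For deterministic encoders, (1) is an equality. For stochastic encoders, many latent paths can explain the same trajectory. An analysis may favor the paths that anticipate the next state, provided that it pays for this anticipation.

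**Lemma 5.** *Coupling Bound* (proof in Appendix B.6). Let $(x,z,x',z')$ have any joint law in which

- $(x,x')$ is distributed as $(x_0,x_\tau)$;
- the conditional law of $z$ given $x$ is $e(\cdot|x)$;
- the conditional law of $z'$ given $(x,z,x')$ is $e(\cdot|x')$.

Then, for every $K$,
$$\mathrm{Err}_K\le I(z;x'|x)+I(x;x'|z)+I(z;x'|z').\tag{2}$$

If $z$ is independent of $x'$ given $x$, then (2) reduces to (1). The coupling changes only the analysis, and the simulator stays the same. A better coupling gives the following bound.

**Theorem 6.** *Several Samples Lose One Frame* (proof in Appendix B.7). Let $\tau\ge2$ and $m\ge1$. The *forward encoder* outputs $m$ independent draws from $P(x,\cdot)$, and the *backward encoder* outputs $m$ independent draws from $P^*(x,\cdot)$. Both have rate at most $mA(1)$. One of them satisfies, for every $K$,
$$\mathrm{Err}_K\le A(\tau-1)-A(\tau)+\frac{A(\tau-1)}{m}.$$

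The better of this encoder and the constant encoder has error at most $A(1)(1/\tau+1/m)$. The constant $1/\tau$ is optimal.

**Theorem 7.** *Error Floor for Stochastic Encoders* (proof in Appendix B.8). For every $\tau\ge2$, $a>0$, $R<\infty$ and $\varepsilon>0$ there is an irreducible aperiodic chain with $A(1)\le a$ such that $\mathrm{Err}_K\ge a/\tau-\varepsilon$ for every $K\ge1$ and every encoder of rate at most $R$.

These floors apply directly to the T-IB objective, which up to an additive constant is
$$\mathcal L_\beta=\mathrm{AIG}+\beta\,I(x_\tau;z_\tau|z_0)=\mathrm{AIG}+\beta\big(I(x_0;z_0)-A_z(\tau)\big).$$

**Corollary 8.** *Floors for T-IB* (proof in Appendix B.9). Fix $\tau\ge2$ and $a,\beta,\varepsilon>0$, and consider the encoders whose objective $\mathcal L_\beta$ is no larger than that of the constant encoder. On some reversible chain with $A(1)\le a$, all of them have $\mathrm{AIG}\ge2a/(\tau+1)-\varepsilon$. On some chain with $A(1)\le a$, all of them have $\mathrm{Err}_K\ge a/\tau-\varepsilon$ for every $K$. Conversely, every chain with $A(1)\le a$ has an encoder with $\mathcal L_\beta\le 2a/(\tau+1)+2\beta a$.

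The worst-case optimal T-IB loss thus tends to $2a/(\tau+1)$ as $\beta\downarrow0$, although it is zero at $\beta=0$.

## 3 Related Work

The simulation scheme, the T-IB objective and inequality (1) are due to Federici et al. (2024). The gap also appears in Markov aggregation. For partitions, Deng et al. (2011) identify it with the divergence rate to the lifted chain, which is the equality case of (1). Geiger et al. (2015) connect aggregation with the information bottleneck, and Amjad et al. (2017) extend the framework to stochastic maps. Faccin et al. (2020) maximize lagged autoinformation with an entropy penalty. These works supply objectives, bounds for a given map, and algorithms. We know of no earlier determination of the best achievable gap or error in terms of predictive information, rate and lag alone.

Predictive rate-distortion theory (Marzen & Crutchfield, 2014) and the double-sided bottleneck (Dikshtein et al., 2022; Pichler, 2026) study related trade-offs for specified sources. Bansal et al. (2026) show that stochastic summaries can strictly outperform deterministic ones under an information budget in simulation-based inference. Our separation has a different cause: the two encoder classes have the same limiting worst-case gap but different simulation errors.

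Several of our tools are borrowed. That mutual information need not be extractable goes back to Gács & Körner (1973), and Lemma 4 is in the spirit of the counting constructions of Chernov et al. (2002). Its proof uses random lifts (Amit & Linial, 2002), the permutation martingale of Maurey (1979), and the strong functional representation lemma (Li & El Gamal, 2018). The conditional resampling in Theorem 6 is the copy device familiar from Zhang & Yeung (1998).

## 4 Worst-Case Processes

Three families of chains give the lower bounds. To obtain a prescribed value of $A(1)$, we let the process spend most of its time in an uninformative state.

**Collision chain.** A core interacts with a bath of $M$ particles. Let $q=2^M$ and $D\ge0$. Choose distinct $\xi_1,\dots,\xi_M\in\mathbb F_q$ and put $h_i=(1,\xi_i,\dots,\xi_i^{D-1})\in\mathbb F_q^D$, so that any $D$ of these vectors are linearly independent. A state is a pair $(c,b)\in\mathbb F_q^D\times\mathbb F_q^M$.

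A step chooses $i\in[M]$ uniformly, replaces $c$ by $c+b_ih_i$, keeps $b_i$, and redraws the other coordinates of $b$ uniformly. In characteristic two, the kernel for each fixed $i$ is symmetric. The chain is therefore reversible with uniform stationary law.

The particle about to collide carries information about the future, and the particle that has just collided carries information about the past. An encoder cannot identify either one. It loses a frame at each end unless it stores a substantial part of the bath. This gives Theorem 3.

**Random lift.** The states are pairs $(i,y)\in[m]\times[N]$, with $m=\lceil\log^4N\rceil$. Draw independent uniform permutations $\sigma_{ij}$ of $[N]$ for $i<j$, and set $\sigma_{ji}=\sigma_{ij}^{-1}$ and $\sigma_{ii}=\mathrm{id}$. With the permutations fixed, a step chooses $j$ uniformly and moves to $(j,\sigma_{ij}(y))$. This symmetric chain forgets very little per step, but it scrambles partial descriptions of the state. This gives Lemma 4.

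**Relay chain.** A *table* is a vector $y\in[M]^M$, and a *token* is a pair $(i,b)\in[M]^2$. They *agree* if $y_i=b$. The chain has one idle state and active phases $0,\dots,\tau+1$.

- From the idle state, with probability $\rho/(1-(\tau+2)\rho)$, it enters phase $0$ holding a uniform table. Otherwise it stays idle.
- In phase $1$ it holds only a uniform token agreeing with that table. It keeps this token through phase $\tau$.
- In phase $\tau+1$ it holds only a fresh uniform table agreeing with the token. It then becomes idle.

Each active phase has stationary mass $\rho$ and uniform contents. The chain is irreducible and aperiodic. Apart from the phase, all dependence at lag $\tau$ links a table to a token, and a table is too large to encode. This gives Theorem 7.

## 5 Conclusions

For finite stationary chains, predictive information controls the accuracy of compressed latent simulation independently of the number of states. This control stops at a positive floor. At lag $\tau\ge2$ the floor is $2a/(\tau+1)$ for the gap and for deterministic simulation, and $a/\tau$ for stochastic simulation. Encoders built from single steps of the dynamics reach or approach these values.

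**Limitations and Future work.** The results are worst-case statements, and the error lower bounds use the full state as the target. A particular system or a low-dimensional target may be much easier. The upper bounds assume exact latent transitions and decoders, and they control the information rate but not the latent dimension or the computational cost. The relay chain is reversible only up to the relabeling $k\leftrightarrow\tau+1-k$ of its phases, which is analogous to a momentum flip. We do not determine the stochastic error floor for strictly reversible chains, or the full gap frontier for nonreversible chains when $R<2a$.

## A Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $s_+=\max(s,0)$. Conditional divergences are averaged over the conditioning variable. States and codes of probability zero are discarded.

With $p$ denoting the law of the encoded chain, define
$$W(x,x')=\frac{P^\tau(x,x')}{\pi(x')},\qquad w(z,z')=\frac{p(z_\tau=z'\,|\,z_0=z)}{p(z')}=\sum_{x,x'}p(x|z)\,p(x'|z')\,W(x,x').$$
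Write $X_k$ and $Z_k$ for the state and the code at time $k\tau$. By Bayes' rule, Latent Simulation started from $\pi$ has joint law
$$Q(X_{0:K},Z_{0:K})=\prod_{k=0}^K\pi(X_k)\,e(Z_k|X_k)\ \prod_{k=0}^{K-1}w(Z_k,Z_{k+1}).\tag{3}$$
This is a stationary hidden Markov model, and $K\,\mathrm{Err}_K=\mathrm{KL}\big(p(X_{0:K})\,\|\,Q(X_{0:K})\big)$.

## B Proofs

### B.1 Properties

We use the chain rule and data processing freely, together with the following known facts.

**(P.1)** If $b_1,\dots,b_m$ are independent given $c$, then $\sum_jI(b_j;y|c)\le I(b_{1:m};y|c)$ and $I(c;b_{1:m})\le\sum_jI(c;b_j)$.

**(P.2)** $|I(x;y)-I(x;y|s)|\le H(s)$.

**(P.3)** *Convexity.* The decrement $A(t)-A(t+1)=I(x_1;x_{t+1}|x_0)$ is nonnegative, and it is nonincreasing in $t$ by data processing. Consequently, for $\tau\ge2$,
$$A(\tau)-A(\tau+2)\le\frac{2}{\tau+1}\big(A(1)-A(\tau+2)\big),\tag{4}$$
$$A(\tau)+(\tau-1)\big(A(\tau-1)-A(\tau)\big)\le A(1).\tag{5}$$

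**(P.4)** *Strong functional representation* (Li & El Gamal, 2018, Theorem 1). A channel of rate $r$ between finite sets can be written as $z=f_\omega(x)$, with a finite-valued seed $\omega$ independent of $x$ and
$$\mathbb E_\omega H(f_\omega(x))\le r+\log(r+1)+4.$$
The original statement is in bits and implies this one. If $z=f_\omega(x_0)$ and $z'=g_{\omega'}(x_\tau)$, with seeds independent of each other and of the chain, then
$$I(z;z')\le I(z,\omega;z',\omega')=\mathbb E_{\omega,\omega'}\,I\big(f_\omega(x_0);g_{\omega'}(x_\tau)\big).\tag{6}$$

**(P.5)** *Donsker–Varadhan inequality.* $\mathrm{KL}(p\|q)\ge\mathbb E_pF-\log\mathbb E_qe^F$.

### B.2 Mixtures of Chains

Take a disjoint union of stationary chains with weights $\rho_j$, and let $J$ be the component label, which is constant in time. An encoder of rate at most $R$ restricts to encoders of rates $r_j$ on the components. By the chain rule and (P.2),
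$$\sum_j\rho_jr_j\le R,\qquad A(t)=H(J)+\sum_j\rho_jA^{(j)}(t),\qquad A_z(t)\le H(J)+\sum_j\rho_jA_z^{(j)}(t).\tag{7}$$
The union is reversible if its components are.

To make it irreducible and aperiodic, replace $P(x,x')$ by $(1-\eta)P(x,x')+\eta\,\pi(x')$. This preserves $\pi$, reversibility and all rates. The law of $(z_0,z_t)$ is mixed with the product of its marginals, so $A_z(t)$ cannot increase, by convexity of the divergence. The change in each $A(t)$ tends to zero with $\eta$.

### B.3 One-Step Sampling

*Proof of Lemma 2.* We have $I(x;u)=I(x;v)=A(1)$, so (P.1) bounds the rate. The tuple $(v_0,x_0,x_t,u_t)$ has the law of $(x_{-1},x_0,x_t,x_{t+1})$. Hence $A_z(t)\ge I(v_0;u_t)=A(t+2)$. If $P=P^*$, then $(u_0,x_0,x_t,u_t)$ has that law too. ∎

### B.4 The Collision Chain

*Proof of Theorem 3.* Fix $D$ and $t$, and let $M\to\infty$. Let $s=(i_1,\dots,i_t)$ list the chosen particles. It is independent of $(x_0,z_0)$, and $H(s)=t\log M=o(\log q)$.

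*Autoinformation of the chain.* Condition on a value of $s$ with distinct entries, and let $\lambda_k$ be the bath coordinate used at step $k$. Then $\lambda_1$ is a coordinate of the initial bath, while $\lambda_2,\dots,\lambda_t$ are uniform and independent of each other and of $x_0$. The state $x_t$ consists of
$$c_t=c_0+\sum_{k=1}^t\lambda_kh_{i_k},$$
the value $\lambda_t$, and $M-1$ fresh coordinates. Its entropy is $(D+M)\log q$. Its entropy given $x_0$ is $(M-1)\log q$ for $t=1$, and $(M+\min\{D,t-2\})\log q$ for $t\ge2$. For this value of $s$, therefore,
$$I(x_0;x_t)=(D+2-t)_+\log q,\qquad I(c_0;c_t)=(D-t)_+\log q.$$
The second identity uses that $\lambda_1$ is independent of $c_0$.

The other values of $s$ have total probability at most $t^2/M$. For them, both informations are at most $(D+1)\log q$ by data processing from $t=1$. By (P.2),
$$A(t)=\big((D+2-t)_++o(1)\big)\log q.\tag{8}$$

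*Autoinformation of a code.* For an encoder of rate $r$,
$$I(z_0;z_t|s)\le I(z_0,c_0;z_t,c_t|s)\le I(c_0;c_t|s)+I(z_0;x_t|c_0,s)+I(x_0;z_t|c_t,s).$$
Given $c_0$ and $s$, the future depends on the initial bath $b$ only through $b_{i_1}$. By (P.1),
$$I(z_0;x_t|c_0,s)\le\frac1M\sum_{i=1}^MI(z_0;b_i|c_0)\le\frac{I(z_0;b|c_0)}M\le\frac rM.$$
The kernel for each fixed $i$ is symmetric, so time reversal gives the same bound for $I(x_0;z_t|c_t,s)$. Thus, uniformly over encoders,
$$A_z(t)\le\big((D-t)_++o(1)\big)\log q+\frac{2r}M.\tag{9}$$

*General curves.* Put $d(t)=\alpha(t)-\alpha(t+1)$ for $t\le T+1$, and $d(T+2)=0$. The numbers $\gamma_D=d(D+1)-d(D+2)$ are nonnegative, and comparing decrements gives
$$\alpha(t)=\alpha(T+2)+\sum_{D=0}^T\gamma_D\,(D+2-t)_+\qquad(1\le t\le T+2).$$
Form a mixture of the following chains:

- the collision chain of dimension $D$ with weight $\gamma_D/\log q$, for $0\le D\le T$;
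- a uniform element of $\mathbb F_q$ that never changes, with weight $\alpha(T+2)/\log q$;
- a single state with the remaining weight.

Then $H(J)\to0$. Equations (7)–(9) give $A(t)\to\alpha(t)$ for $t\le T+2$, and $A_z(t)\le\alpha(t+2)+2R/M+o(1)$ for $t\le T$. Take $M$ large, and then apply the perturbation of Appendix B.2 with $\eta$ small. ∎

### B.5 The Random Lift

*Proof of Lemma 4.* The stationary law is uniform, and each step has entropy $\log m$. Hence $A(1)=\log N$ and $A(\tau)\ge\log N-(\tau-1)\log m$.

*One permutation.* For functions $\varphi,\psi$ on $[N]$ and uniform $y$, let $\mathcal I(\varphi,\psi,\sigma)=I(\varphi(y);\psi(\sigma y))$. Let $S$ be the level set of $\varphi$ containing $y$, and $S'$ the level set of $\psi$ containing $\sigma y$. Then
$$\mathcal I(\varphi,\psi,\sigma)=\mathbb E_y\log\frac{N\,|S\cap\sigma^{-1}S'|}{|S|\,|S'|}.$$
If $\sigma$ is uniform, then $y$ and $\sigma y$ are independent. Given both, the intersection has expected size
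$$1+\frac{(|S|-1)(|S'|-1)}{N-1}\le1+\frac{|S||S'|}N.$$
Put $\ell=\log(N/|S|)$ and $\ell'=\log(N/|S'|)$. These are independent and lie in $[0,\log N]$, so $\ell+\ell'-\log N\le\ell\ell'/\log N$. Jensen's inequality gives
$$\mathbb E_\sigma\,\mathcal I(\varphi,\psi,\sigma)\le\mathbb E\log\big(1+e^{\ell+\ell'-\log N}\big)\le\log2+\frac{H(\varphi(y))\,H(\psi(y))}{\log N}.\tag{10}$$

*All pairs of functions.* Fix functions $f,g$ on $[m]\times[N]$. The path of first coordinates $s=(i_0,\dots,i_\tau)$ is uniform on $[m]^{\tau+1}$. Let $\sigma_s$ be the composition of the permutations along it, and put
$$F=I\big(f(x_0);g(x_\tau)\,\big|\,s\big)=\mathbb E_s\,\mathcal I\big(f(i_0,\cdot),g(i_\tau,\cdot),\sigma_s\big).$$
If $s$ has distinct entries, then $\sigma_s$ is uniform. The other paths have probability at most $\tau^2/m$, and $\mathcal I\le\log N$ always. Since $i_0$ and $i_\tau$ are independent and conditioning reduces entropy, (10) gives
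$$\mathbb E_\sigma F\le \frac{H(f(x_0))\,H(g(x_0))}{\log N}+O(1).$$

Compose one $\sigma_{ij}$ with a transposition. This affects at most a fraction $2\tau/m^2$ of the paths, and each affected $\sigma_s$ changes at no more than $2\tau$ points. Each changed point moves mass $1/N$ in the joint law, which changes the joint entropy by at most $2\log N/N$. The marginal entropies do not depend on the permutations. So $F$ changes by at most $8\tau^2\log N/(m^2N)$.

Reveal the permutations one value at a time, in at most $m^2N/2$ steps. The conditional laws for two choices of the next value are coupled by a transposition, so the same quantity bounds the martingale increments. Azuma's inequality gives
$$\Pr(F>\mathbb E_\sigma F+1)\le\exp\Big(-\frac{m^2N}{64\tau^4\log^2N}\Big).$$
The variable $F$ depends on $(f,g)$ only through $2m$ partitions of $[N]$, which leaves at most $N^{2mN}$ cases. For large $N$ we have $m>128\tau^4\log^3N$, so the union bound is below one. Using (P.2), there are therefore permutations for which all $f,g$ satisfy
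$$I\big(f(x_0);g(x_\tau)\big)\le\frac{H(f(x_0))\,H(g(x_0))}{\log N}+O(\log\log N).\tag{11}$$

*Stochastic encoders.* Apply (P.4) at times $0$ and $\tau$ with independent seeds. By (6) and (11),
$$A_z(\tau)\le\frac{(r+\log(r+1)+4)^2}{\log N}+O(\log\log N).$$
The claim follows because $r\le\log(mN)$. ∎

### B.6 The Coupling Bound

*Proof of Lemma 5.* Call the given joint law $\tilde p$. Draw $X_{0:K}$ from the true chain. Given this path, independently draw $Z_k\sim\tilde p(z\,|\,x=X_k,\,x'=X_{k+1})$ for $k<K$, and $Z_K\sim e(\cdot|X_K)$.

Each tuple $(X_k,Z_k,X_{k+1},Z_{k+1})$ has law $\tilde p$. This is immediate for $k=K-1$. For smaller $k$, the state $X_{k+2}$ is independent of $(X_k,Z_k)$ given $X_{k+1}$, and averaging over it gives $Z_{k+1}$ the conditional law $e(\cdot|X_{k+1})$.

Compare this law on $(X_{0:K},Z_{0:K})$ with (3). Marginalizing cannot increase the divergence, so
$$\mathrm{Err}_K\le I(z;x'|x)+\mathbb E_{\tilde p}\log\frac{W(x,x')}{w(z,z')}.$$
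On the support of $\tilde p$ we have $w>0$, and $p(x|z)\,p(x'|z')\,W(x,x')/w(z,z')$ is a probability distribution in $(x,x')$. The divergence from $\tilde p(x,x'|z,z')$ to this distribution is nonnegative. Hence
$$\mathbb E_{\tilde p}\log\frac{W}{w}\le\mathbb E_{\tilde p}\log\frac{\tilde p(x,x'|z,z')}{p(x|z)\,p(x'|z')}=I(x,z;x',z')-I(z;z').$$
The equality uses that $(x,z)$ and $(x',z')$ each have their true laws. By the chain rule, the right side equals $I(x;x',z'|z)+I(z;x'|z')$. Finally, $I(x;x',z'|z)=I(x;x'|z)$, because $z'$ is generated from $x'$ alone. ∎

### B.7 Several Samples

*Proof of Theorem 6.* The rates follow from (P.1). Let $I_{\leftarrow}$ be the mutual information between the backward code of $x_0$ and the state $x_{\tau-1}$. Let $I_{\rightarrow}$ be the mutual information between $x_0$ and the forward code of $x_{\tau-1}$.

We build a coupling for the forward encoder.

1. Draw $(x_0,x_1,x_\tau)$ from the chain, and put $x=x_0$ and $x'=x_\tau$.
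2. Put $c_1=x_0$, and draw $c_2,\dots,c_m$ independently from $P^*(x_1,\cdot)$. Then $C=(c_1,\dots,c_m)$ is a backward code of $x_1$, and it is independent of $x'$ given $x_1$.
3. Using fresh randomness, draw $u$ from the posterior of $x_1$ given $C$. Then $(C,u)$ has the law of $(C,x_1)$. In particular, $u$ has conditional law $P(x,\cdot)$ given $x$.
4. Let $z$ consist of $u$ and $m-1$ fresh draws from $P(x,\cdot)$. Let $z'$ be a fresh forward code of $x'$.

The hypotheses of Lemma 5 hold, and we bound its three terms.

*First term.* The code $z$ is generated from $C$, which contains $x$. Therefore
$$I(z;x'|x)\le I(C;x'|x)=I_\leftarrow-A(\tau).$$

*Second term.* The fresh draws in $z$ are independent of $x'$ given $(x,u)$, so $I(x;x'|z)\le I(c_1;x'|u)$. The law of $(C,u,x')$ is invariant under permutations of the entries of $C$. These entries are independent given $u$, by step 3. By (P.1),
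$$m\,I(c_1;x'|u)\le I(C;x'|u)=I(C;x')-I(u;x')\le A(\tau-1).$$

*Third term.* Given $x_1$, the code $z$ is independent of $(x',z')$. Therefore
$$I(z;x'|z')\le I(x_1;x'|z')=A(\tau-1)-I_\rightarrow.$$

The forward encoder thus satisfies
$$\mathrm{Err}_K\le A(\tau-1)-A(\tau)+\frac{A(\tau-1)}m+(I_\leftarrow-I_\rightarrow).$$

Reversing the chain transposes $W$ and $w$. By (3), it leaves the error of any fixed encoder unchanged. It also preserves $A$, exchanges the forward and backward encoders, and exchanges $I_\leftarrow$ with $I_\rightarrow$. The backward encoder therefore satisfies the same bound with the last term negated. Choose the encoder for which that term is nonpositive. ∎

### B.8 The Relay Chain

*Proof of Theorem 7.* Fix $0<a'<a$, put $\rho=a'/(2\tau\log M)$, and let $M\to\infty$. Implied constants depend only on $a'$, $R$ and $\tau$. We count the idle state as one more phase.

The entropy of the phase tends to zero. The contents of consecutive states share $\log M$ nats at each of the two steps between a table and a token, and $2\log M$ nats at each of the $\tau-1$ steps that copy the token. Hence
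$$A(1)=2\tau\rho\log M+o(1)=a'+o(1).$$

Call $(x,x')$ a *match* if its phases are $(0,\tau)$ or $(1,\tau+1)$ and its table and token agree. In the true chain, $(X_k,X_{k+1})$ is a match exactly when $X_k$ has phase $0$ or $1$, which has probability $2\rho$. We show that matches are far rarer under $Q$.

*Step 1: decomposition of the transition.* Let $G$ be conditional expectation given the phase, and put $\Phi=GP^\tau G$. This operator is a contraction of rank at most $\tau+3$ on $L^2(\pi)$. For large $M$, its kernel with respect to $\pi$ is at most $1/\rho$.

For phase pairs other than $(0,\tau)$ and $(1,\tau+1)$, the contents at lag $\tau$ are independent and uniform. Thus $P^\tau=\Phi+\Delta_0+\Delta_1$, where $\Delta_j$ has kernel
$$\big(M\,\mathbf 1\{\text{match}\}-1\big)/\rho$$
on the phase pair $(j,j+\tau)$ and zero elsewhere. In particular $W\le M/\rho$, with equality on matches.

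For a function $g$ on tokens and a uniform table $y$, independence of the coordinates gives
$$\mathrm{Var}\Big(\frac1M\sum_ig(i,y_i)\Big)\le\frac1M\cdot\frac1{M^2}\sum_{i,b}g(i,b)^2.$$
So $\|\Delta_0\|_{2\to2}\le M^{-1/2}$. The adjoint $\Delta_1^*$ has the same form as $\Delta_0$. The operators $\Delta_0$ and $\Delta_1$ use different input phases and different output phases, so
$$\|\Delta_0+\Delta_1\|_{2\to2}\le M^{-1/2}.\tag{12}$$

Fix an encoder of rate at most $R$, and define $(Ug)(x)=\sum_ze(z|x)g(z)$. Both $U$ and its adjoint are conditional expectations, so they contract every $L^p$ norm. The latent transition operator is $V=U^*P^\tau U$, and its kernel with respect to $p(z)$ is $w$.

*Step 2: one match.* Let $\vartheta_z$ be the posterior probability of phase $0$ given $z$. Let $\mu_z$ be the posterior law of the table given $z$ and phase $0$, with coordinate marginals $\mu_{z,i}$. At the token $(i,b)$ of phase $\tau$, which has mass $\rho/M^2$, the kernel of $U^*\Delta_0$ equals $\vartheta_z(M\mu_{z,i}(b)-1)/\rho$. Its Hilbert–Schmidt norm therefore satisfies
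$$
\begin{aligned}
\|U^*\Delta_0\|_{HS}^2&=\frac1\rho\sum_zp(z)\,\vartheta_z^2\sum_i\sum_b\big(\mu_{z,i}(b)-1/M\big)^2\\
&\le\frac2\rho\sum_zp(z)\,\vartheta_z\,\mathrm{KL}(\mu_z\,\|\,\text{uniform})\\
&=2\,I(x;z\mid\text{phase}=0)\ \le\ \frac{2R}\rho .
\end{aligned}
$$
The first inequality uses $\vartheta_z\le1$, the bound of the Euclidean norm by the $\ell_1$ norm, Pinsker's inequality, and superadditivity of the divergence from a product measure. The same argument bounds $\|\Delta_1U\|_{HS}=\|U^*\Delta_1^*\|_{HS}$. Thus
$$\|V\|_{HS}\le\sqrt{\tau+3}+2\sqrt{2R/\rho}.$$
Since $\mathbf 1\{\text{match}\}\le\rho W/M$, equation (3) gives
$$Q\big((X_0,X_1)\text{ is a match}\big)\le\frac\rho M\,\mathbb E_QW(X_0,X_1)=\frac\rho M\sum_{z,z'}p(z)p(z')\,w(z,z')^2=\frac\rho M\|V\|_{HS}^2=O(1/M).\tag{13}$$

*Step 3: the latent chain forgets in four steps.* We have $w\le M/\rho$ and $\|V\|_{1\to1}\le1$, so $\|V\|_{1\to2}\le\sqrt{M/\rho}$. By (12),
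$$\|V^2g\|_2\le\|\Phi UVg\|_2+M^{-1/2}\|Vg\|_2\le\big(\rho^{-1}+\rho^{-1/2}\big)\|g\|_1\le\frac2\rho\|g\|_1.$$
The same bound holds for $V^*$, so duality gives $\|V^2\|_{2\to\infty}\le2/\rho$. The kernel of $V^j$ is therefore at most $4/\rho^2$ for every $j\ge4$.

Let $E_k$ be the event that $(X_k,X_{k+1})$ is a match. Call $S\subseteq\{0,\dots,K-1\}$ *separated* if its elements differ by at least $5$. Under $Q$, given all states and codes up to index $k+1$, any $Z_{k'}$ with $k'\ge k+5$ has density at most $4/\rho^2$ with respect to $p(z)$. With (13), successive conditioning gives, for every separated $S$,
$$Q\Big(\bigcap_{k\in S}E_k\Big)\le\delta^{|S|},\qquad\delta=O\Big(\frac{\log^2M}M\Big).$$

*Step 4: all horizons.* Let $n$ be the largest size of a separated set of indices at which matches occur, and put $\theta=M/\log^3M$. Then
$$\mathbb E_Q\,\theta^n\le\sum_{S\text{ separated}}(\theta\delta)^{|S|}\le(1+\theta\delta)^K.$$

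In the true chain, a match ends in phase $\tau$ or $\tau+1$. Since $\tau\ge2$, a later match requires a new departure from the idle state. Hence $p(E_k\cap E_{k+j})=O(\rho^2)$ for $1\le j\le4$. The matches with no other match among the previous four indices form a separated set, so
$$\mathbb E_p\,n\ge K\big(2\rho-O(\rho^2)\big).$$
Applying (P.5) with $F=n\log\theta$ yields
$$\mathrm{Err}_K\ge\big(2\rho-O(\rho^2)\big)\log\theta-\theta\delta=\frac{a'}\tau-o(1),$$
uniformly in $K$ and in the encoder. Take $a'$ close to $a$, and then $M$ large. ∎

### B.9 The Worst-Case Floors

*Proof of Theorem 1.* Throughout, $0<a'<a$, and we let $a'\uparrow a$ at the end.

*Part 1.* Lemma 2 and (4) give the upper bound. For the lower bound, apply Theorem 3 with $T=\tau$ and
$$\alpha(t)=a'\,\frac{\tau+2-t}{\tau+1}.$$
Here $\alpha(1)=a'$, $\alpha(\tau)=2a'/(\tau+1)$ and $\alpha(\tau+2)=0$. The resulting chain is reversible, and the lower bound holds for every finite $R$.

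*Part 2.* Put $\theta=\min\{1,R/a\}$. Output the sample $u$ of Lemma 2 with probability $\theta$, and a blank symbol otherwise. The rate is $\theta A(1)\le R$, and $A_z(\tau)=\theta^2A(\tau+2)$. By (4),
$$\mathrm{AIG}\le\frac2{\tau+1}\big(a-A(\tau+2)\big)+(1-\theta^2)A(\tau+2)\le a\max\Big\{\frac2{\tau+1},\,1-\theta^2\Big\}.$$

Part 1 gives the lower bound $2a/(\tau+1)$. For the other one, mix the chain of Lemma 4, with weight $\rho=a'/\log N$, and a single state. By (7), both $A(1)$ and $A(\tau)$ tend to $a'$, while
$$A_z(\tau)\le\rho\,\frac{(R/\rho)^2}{\log N}+o(1)=\frac{R^2}{a'}+o(1).$$
The gap is thus at least $a'-R^2/a'-o(1)$. Appendix B.2 makes the chain irreducible and aperiodic.

*Part 3.* Theorem 7 gives the lower bound. The constant encoder has error $A(\tau)$, and (5) gives
$$\min\{A(\tau),\,A(\tau-1)-A(\tau)\}\le a/\tau.$$
The upper bound follows from Theorem 6 with $m=\lfloor R/a\rfloor$.

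*Part 4.* For a deterministic encoder, only one latent path contributes to (3) for each path of states. Hence
$$\mathrm{Err}_K=\mathbb E\log W-\mathbb E\log w=\mathrm{AIG},$$
and Part 1 gives the lower bound.

For the upper bound, use (P.4) to write the samples of Lemma 2 as $v=f_\omega(x)$ and $u=g_{\omega'}(x)$, with independent seeds. Each value of the seeds defines a deterministic encoder $(f_\omega,g_{\omega'})$. Its mean rate is at most
$$R_0=2\big(a+\log(a+1)+4\big).$$
By (6), its mean autoinformation at lag $\tau$ is at least $I(v_0;u_\tau)=A(\tau+2)$. By (4), its mean gap is then at most $2a/(\tau+1)$.

For $R>R_0$, Markov's inequality shows that the rate is at most $R$ with probability at least $1-R_0/R$. Gaps are nonnegative, so one of these encoders has rate at most $R$ and
$$\mathrm{Err}_K=\mathrm{AIG}\le\frac{2a}{(\tau+1)(1-R_0/R)}.$$
Let $R\to\infty$. ∎

*Proof of Corollary 8.* The constant encoder has $\mathcal L_\beta=A(\tau)$. An encoder with $\mathcal L_\beta\le A(\tau)$ has rate at most $(1+1/\beta)A_z(\tau)\le(1+1/\beta)a$. Apply the lower bound in Part 1 above and Theorem 7 with this budget. For the converse, use the encoder of Lemma 2. ∎
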